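# Duality of Bures and Shape Distances from a Single Eigenbasis

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neural representations can be compared by aligning their neurons or by comparing their stimulus-by-stimulus kernel matrices. Harvey, Larsen and Williams showed that these approaches meet: the Procrustes distance equals the Bures distance, and the cosine of the Riemannian shape distance equals the normalized Bures similarity (NBS). Earlier proofs use one matrix argument to solve the alignment problem and another to pass to the kernel matrices. Here, we obtain both steps from one eigenbasis. In that basis the square root in the Bures distance can be written down explicitly, and the best alignment follows from the Cauchy–Schwarz inequality. The proof covers all ranks and all network sizes.

## 1 Introduction

Neuroscience and deep learning use many measures of similarity between network representations. Shape distances [12] fit an orthogonal map between two sets of responses, while NBS [8] compares kernel matrices and fits nothing. Harvey, Larsen and Williams [3, Theorem 1] proved that the two are equivalent, including for networks of different sizes.

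The matrix identity behind this result is a form of Uhlmann's theorem in quantum information theory [5, 9, 11]. It also appears in work on optimal transport [1, 6]. The shortest proof we know is that of Gunasingam and Wong [2, Proposition 2.9 and Corollary 2.10]. It combines a singular value decomposition (SVD), a trace maximization theorem, and the equality of the spectra of $H^\top H$ and $HH^\top$.

Here we give a proof of about the same length that invokes none of these three results. Its only tools are the spectral theorem for symmetric matrices, which already underlies the definition of the Bures distance, and elementary facts about orthonormal vectors.

Section 2 collects the definitions. Section 3 states the duality and reduces it to one lemma, which is proved in Appendix A. Section 4 compares the argument with earlier proofs and identifies what it borrows from them.

## 2 Review of Shape and Bures Distances

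Let $X\in\mathbb R^{M\times N_x}$ and $Y\in\mathbb R^{M\times N_y}$ hold the responses of two networks to $M$ stimuli, with one column per neuron. The centering matrix $C=I-\frac1M\mathbf 1\mathbf 1^\top$ satisfies $C^\top=C=C^2$. We use the definitions of [3]. Statements about angles or NBS assume $CX\ne0$ and $CY\ne0$, since these quantities are otherwise undefined.

### 2.1 Measures that align neural dimensions

When $N_x=N_y$, the **Procrustes distance** and **Riemannian shape distance** are minima over orthogonal matrices $Q$:

$$
\mathcal P(X,Y)=\min_Q\|CX-CYQ\|_F,\qquad
\theta^*(X,Y)=\min_Q\,\cos^{-1}\frac{\operatorname{Tr}[X^\top CYQ]}{\|CX\|_F\,\|CYQ\|_F}. \tag{1}
$$

**Networks of different sizes.** For arbitrary $N_x$ and $N_y$, put $\Sigma_X=X^\top CX$, $\Sigma_Y=Y^\top CY$ and $\Sigma_{XY}=X^\top CY$. The general definitions are

$$
\mathcal P(X,Y)=\sqrt{\operatorname{Tr}\Sigma_X+\operatorname{Tr}\Sigma_Y-2\|\Sigma_{XY}\|_*},\qquad
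\theta^*(X,Y)=\cos^{-1}\frac{\|\Sigma_{XY}\|_*}{\sqrt{\operatorname{Tr}\Sigma_X\operatorname{Tr}\Sigma_Y}}. \tag{2}
$$

The nuclear norm $\|A\|_*$ is the sum of the singular values of $A$, that is, of the square roots of the eigenvalues of $A^\top A$. We do not assume that (1) and (2) agree. Their agreement comes out of the proof.

### 2.2 Measures that compare kernel matrices

The centered linear kernel matrices are $K_X=CXX^\top C$ and $K_Y=CYY^\top C$. Both are positive semidefinite (PSD). Writing $K^{1/2}$ for the unique PSD square root, their **fidelity** is

$$
\mathcal F(K_X,K_Y)=\operatorname{Tr}\big[(K_X^{1/2}K_YK_X^{1/2})^{1/2}\big].
$$

The **Bures distance** and **NBS** are

$$
\mathcal B(K_X,K_Y)=\sqrt{\operatorname{Tr}K_X+\operatorname{Tr}K_Y-2\mathcal F(K_X,K_Y)},\qquad
\operatorname{NBS}(K_X,K_Y)=\frac{\mathcal F(K_X,K_Y)}{\sqrt{\operatorname{Tr}K_X\operatorname{Tr}K_Y}}. \tag{3}
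$$

## 3 Duality from a Single Eigenbasis

**Theorem 1** (Harvey, Larsen and Williams [3]). *For all $X\in\mathbb R^{M\times N_x}$ and $Y\in\mathbb R^{M\times N_y}$,*

$$
\mathcal B(K_X,K_Y)=\mathcal P(X,Y)\qquad\text{and}\qquad \operatorname{NBS}(K_X,K_Y)=\cos\theta^*(X,Y).
$$

*This holds with the definitions in (2) and, when $N_x=N_y$, with those in (1).*

Replacing $X$ and $Y$ by $CX$ and $CY$ changes none of these quantities. We may therefore assume that both are centered, so that $K_X=XX^\top$, $K_Y=YY^\top$ and $\Sigma_{XY}=X^\top Y$. The theorem then reduces to the following statement, which does not need centering.

**Lemma 1.** *For any real matrices $X$ and $Y$ with the same number of rows,*

$$
\mathcal F(XX^\top,YY^\top)=\|X^\top Y\|_*.
$$

*If they also have the same number of columns, this number is the maximum of $\operatorname{Tr}[X^\top YQ]$ over orthogonal $Q$.*

*Proof of Theorem 1.* We have $\operatorname{Tr}K_X=\operatorname{Tr}\Sigma_X=\|X\|_F^2$, and likewise for $Y$. By the first part of the lemma, (2) and (3) match term by term.

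When $N_x=N_y$, we have $\|YQ\|_F=\|Y\|_F$, so the two objectives in (1) are

$$
\sqrt{\operatorname{Tr}K_X+\operatorname{Tr}K_Y-2t}\qquad\text{and}\qquad
\cos^{-1}\frac{t}{\sqrt{\operatorname{Tr}K_X\operatorname{Tr}K_Y}},\qquad\text{where } t=\operatorname{Tr}[X^\top YQ].
$$

Both decrease in $t$. By the second part of the lemma, the largest value of $t$ is $\mathcal F(K_X,K_Y)$, so their minima are $\mathcal B$ and $\cos^{-1}\operatorname{NBS}$. ∎

To see the idea behind the lemma, suppose that $Y$ is a single neuron $y$. The fidelity is then $\|K_X^{1/2}y\|$ and the nuclear norm is $\|X^\top y\|$. These are equal because both have square $y^\top K_Xy$.

For a general network, choose its neural axes so that $Y^\top K_XY$ is diagonal. The fidelity, the nuclear norm and the best overlap then all become the sum of these single-neuron lengths. Appendix A verifies this in three displayed lines.

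## 4 Comparisons with Earlier Proofs

The table lists what each proof uses, beyond the spectral theorem and elementary Euclidean geometry, to connect the fidelity with optimal alignment.

| Proof | Stated for | Further ingredients |
|---|---|---|
| Harvey et al. [3, Appendix A] | Rectangular matrices | Two eigenvalue transfers through the nonsymmetric matrix $K_XK_Y$; a rank count; Schönemann's solution of the Procrustes problem [7] |
| Watrous [11, Lemma 3.21, Theorem 3.22] | Rectangular matrices | Two polar decompositions; unitary invariance and the variational formula for the nuclear norm |
| Bhatia et al. [1, Theorem 1] | Square matrices | The description of all factors of $K$ as $K^{1/2}U$; a further polar decomposition; diagonalization of a unitary matrix |
| Gunasingam and Wong [2] | Square matrices | An SVD; a separately proved trace maximization theorem; equality of the spectra of $H^\top H$ and $HH^\top$ |
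| Appendix A below | Rectangular matrices | None |

**What is saved.** The results that the short proofs import carry much of the content of Lemma 1. Setting $X=I$ and $Y=H$, with $H$ square, turns the lemma into

$$
\operatorname{Tr}[(HH^\top)^{1/2}]=\operatorname{Tr}[(H^\top H)^{1/2}]=\max_Q\operatorname{Tr}[HQ].
$$

The first equality is the purpose of the comparison of spectra, and the second is the trace maximization theorem. The argument of [2] thus takes two special cases of the lemma and applies them to two different matrices. Up to exchanging the networks, these are $K_X^{1/2}Y$ and $X^\top Y$.

Appendix A proves the general case directly, using one eigenbasis for both matrices. Because it exhibits the square root that defines the fidelity, there are no spectra to compare and no multiplicities to track.

**What is borrowed.** The observation that $K_X^{1/2}Y$ and $X^\top Y$ have the same Gram matrix is also the key step in [2]. The fact that a matrix $A$ sends an orthonormal eigenbasis of $A^\top A$ to orthogonal vectors is the first step in a standard construction of the SVD (see [4] for background). The optimal $Q$ is Schönemann's [7]. Uhlmann [10] studied the fidelity through rank-one decompositions adapted to a pair of PSD matrices. Our contribution is only to arrange these ideas as one self-contained calculation.

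## 5 Discussion

The duality of shape and Bures distances is the identity $\|K_X^{1/2}y\|=\|X^\top y\|$, summed over well-chosen neural axes. Unequal network sizes and singular kernels need no padding or limiting argument. The singular case cannot be avoided here, because every centered kernel matrix annihilates $\mathbf 1$.

The gain over the best earlier proof is modest, and it lies in the prerequisites and the number of separate arguments. A reader who grants the three results used in [2] will find that proof about as short as ours. The proof below reaches that length without assuming them.

## References

[1] R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae* 37 (2019). arXiv:1712.01504.

[2] M. Gunasingam and T.-K. L. Wong. Adapted optimal transport between filtered Gaussian processes. arXiv:2604.22159 (2026).

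[3] S. E. Harvey, B. W. Larsen and A. H. Williams. Duality of Bures and shape distances with implications for comparing neural representations. arXiv:2311.11436 (2023).

[4] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[5] R. Jozsa. Fidelity for mixed quantum states. *Journal of Modern Optics* 41 (1994), 2315–2323.

[6] V. Masarotto, V. M. Panaretos and Y. Zemel. Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. *Sankhyā A* 81 (2019). arXiv:1801.01990.

[7] P. H. Schönemann. A generalized solution of the orthogonal Procrustes problem. *Psychometrika* 31 (1966), 1–10.

[8] S. Tang, W. J. Maddox, C. Dickens, T. Diethe and A. Damianou. Similarity of neural networks with gradients. arXiv:2003.11498 (2020).

[9] A. Uhlmann. The "transition probability" in the state space of a ∗-algebra. *Reports on Mathematical Physics* 9 (1976), 273–279.

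[10] A. Uhlmann. Simultaneous decomposition of two states. arXiv:quant-ph/0007018 (2000).

[11] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

[12] A. H. Williams, E. Kunz, S. Kornblith and S. W. Linderman. Generalized shape metrics on neural representations. *Advances in Neural Information Processing Systems* 34 (2021).

## Appendix A: Proof of Lemma 1

Let $v_1,\dots,v_{N_y}$ be an orthonormal eigenbasis of the PSD matrix $Y^\top XX^\top Y$, with eigenvalues $s_i^2$, where $s_i\ge0$. By definition, $\|X^\top Y\|_*=\sum_i s_i$.

Put $S=(XX^\top)^{1/2}$, $a_i=X^\top Yv_i$ and $b_i=SYv_i$. Since $S^\top S=XX^\top$,

$$
a_i^\top a_j\;=\;b_i^\top b_j\;=\;v_i^\top Y^\top XX^\top Yv_j\;=\;s_i^2\,\delta_{ij}. \tag{4}
$$

In particular, $a_i$ and $b_i$ vanish when $s_i=0$.

**Fidelity.** Using $\sum_i v_iv_i^\top=I$ and then (4),

$$
SYY^\top S\;=\;\sum_i b_ib_i^\top\;=\;\Big(\sum_{s_i>0}\frac{b_ib_i^\top}{s_i}\Big)^{2}. \tag{5}
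$$

The matrix in parentheses is PSD, so it is the square root in the definition of $\mathcal F(XX^\top,YY^\top)$. By (4), its trace is $\sum_i s_i$.

**Alignment.** Suppose $N_x=N_y$. For every orthogonal $Q$, the Cauchy–Schwarz inequality and (4) give

$$
\operatorname{Tr}[X^\top YQ]\;=\;\operatorname{Tr}[QX^\top Y]\;=\;\sum_i v_i^\top Qa_i\;\le\;\sum_i s_i. \tag{6}
$$

Equality holds if $Q$ sends $a_i/s_i$ to $v_i$ whenever $s_i>0$. Such an orthogonal $Q$ exists, because both families are orthonormal and so extend to orthonormal bases of $\mathbb R^{N_y}$. ∎
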